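# A Reduction from Stopping Games to Constant-Horizon Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that zero-sum stopping (Dynkin) games can be solved in polynomial time from a generative model, on any state space and without a function class. For horizon $T$, we estimate the value to accuracy $\epsilon$ with probability $1-\delta$ using $(T/\epsilon)^{O(1)}\log(1/\delta)$ samples and operations. The algorithm rests on a reduction to a game in which the players have, in expectation, a constant number of chances to stop. These chances are sampled from an infeasible flow, namely that of players who see the future. We bound the resulting error by testing this flow against the value function of the game it induces. As consequences, we obtain polynomial-time planners for two-mode switching, for one-dimensional convex control with movement costs, and for turn-based games with a bounded number of interventions.

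## 1 INTRODUCTION

A planner with a generative model need not depend on the size of the state space. The price is a sample complexity exponential in the horizon, and for general decision problems this price is unavoidable [1]. It is therefore natural to ask which problems can be solved with neither dependence.

We study this question for stopping games [2, 3]. Two opponents watch a random process, and either may end the game for a state-dependent payment. These games model contracts that both sides can cancel [4]. They also describe the marginal values of reversible decisions [5], a basic case of control with exogenous inputs [6]. The value is a nest of $T$ conditional expectations, with a nonconvex map between each pair.

The closest earlier result concerns one player. Goldberg and Chen [7] solve general optimal stopping with $e^{O(\epsilon^{-2})}T^{O(1/\epsilon)}$ samples, and ask for faster methods. Their work builds on martingale duality [8, 9] and is related to iterations that are guaranteed to be exact after about $T$ rounds [10, 11]. Recursive estimators also appear in recent work on Bayesian stopping [12]. Multilevel methods improve the dependence on $\epsilon$ when the nesting depth [13, 14] or the discount factor [15] is fixed.

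A second player removes the structure behind the dual approach. With one player, approximate values can be kept supermartingales, so their drift has one sign and a bounded sum. In a game the drift changes sign, and its total variation can be of order $T$. Letting both players see the future gives neither an upper nor a lower bound. A pathwise representation exists [16], but its exact form uses a martingale derived from the unknown value. We know of no previous bound for general stopping games that is polynomial in $T$, even for fixed $\epsilon$.

We give a bound that is polynomial in both $T$ and $1/\epsilon$. It assumes only bounded payoffs and the ability to sample a successor of a state already seen.

We borrow the viewpoint of infeasible flows from Cheng, Tachet des Combes, Boots and Gordon [17]. In the saddle-point form of reinforcement learning, they allow a flow to violate the balance constraints. They then measure its residual against the value function of the policy that the flow induces, rather than against the optimal value function. We use a similar comparator, though not their regret analysis. Our flow is infeasible because it looks ahead, and it induces a game in which stopping is rarely allowed. Testing the flow against the value of that game shows that little has been lost.

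We alternate this reduction with a refinement step, in the spirit of variance-reduced value iteration [18]. The exponent we obtain is a large absolute constant, which we have not optimized. The result settles polynomial tractability, but it is not a practical algorithm.

## 2 SETUP & PRELIMINARIES

Let $s_0,\dots,s_T$ be a Markov chain on a measurable space, with $T\ge1$. A state records its time and may record the entire past. States at time $T$ are *final*. We write $Pg(s)$ for the expectation of $g$ at the next state, and set $Pg=g$ at final states. The *drift* of $g$ is $\partial g=|Pg-g|$. Functions are bounded and measurable, $\|\cdot\|$ is the supremum norm, and $O(\cdot)$ hides absolute constants.

The game has obstacles $0\le L\le U\le1$, with $L=U$ at final states. The maximizer and minimizer choose stopping times $\tau,\sigma\le T$. The payoff is $L(s_\tau)$ if $\tau\le\sigma$, and $U(s_\sigma)$ otherwise. The value satisfies [2, 3]
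$$V=\operatorname{clip}(PV;L,U),\qquad \operatorname{clip}(x;l,u)=\min\{u,\max\{l,x\}\}.$$
We will often use
$$|\operatorname{clip}(x;l,u)-\operatorname{clip}(x';l',u')|\le\max\{|x-x'|,|l-l'|,|u-u'|\}.\tag{1}$$

Given $s$, the generative model returns $L(s)$, $U(s)$ and an independent successor. *Work* counts these calls, arithmetic operations and uniform random draws.

### 2.1 Flows

A starting state and a stopping time $\tau\le T$ define a feasible flow, which acts on functions by
$$\langle g\rangle=\mathbb E\sum_{t<\tau}g(s_t).$$
Here $\tau$ may be randomized: its decision at time $t$ can use the states so far and coins tossed before time $t$. We index paths from their starting state. An inequality involving an unspecified flow is asserted for all feasible flows. The balance constraint reads
$$\langle Pg-g\rangle=\mathbb E\,g(s_\tau)-g(s_0).\tag{2}$$
In particular, $\langle Pg\rangle\le\langle g\rangle+\|g\|$ for $g\ge0$.

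### 2.2 Coins

A *coin* $z$ is a randomized procedure that shows heads with probability $z(s)$ at a non-final state $s$. All tosses are independent, and we never need to compute $z(s)$.

Let $\langle\cdot\rangle_z$ be the flow that runs up to and including the first head. Then $\langle z\rangle_z\le1$. For $g\ge0$, increasing $z$ can only decrease $\langle g\rangle_z$. If $\langle g\rangle_z\le m$ from every state, then splitting the path after each head gives
$$\langle g\rangle\le m(1+\langle z\rangle).\tag{3}$$

### 2.3 Small Steps

For any $\iota\in(0,1]$, we can arrange $\partial V\le\iota$ by multiplying the horizon by $O(1/\iota)$. Replace each non-final $s$ by a deterministic chain $(s,0),\dots,(s,n)$ with $n=\lceil1/\iota\rceil$, followed by the original transition. Give $(s,i)$ the obstacles $\max\{0,L(s)-i\iota\}$ and $\min\{1,U(s)+i\iota\}$.

These intervals are nested, so the value at $(s,i)$ is $PV(s)$ clipped to the $i$th interval. Consecutive values differ by at most $\iota$. The value at $(s,0)$ is $V(s)$, and the value at $(s,n)$ is $PV(s)$.

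## 3 A HINDSIGHT VIEW

This section introduces an approximate value, a shortened game, and the flow that connects them. Its missing proofs are in Appendix A.

### 3.1 Sketches of the Value

Accuracy alone does not make an approximation useful. Suppose that $L$ and $U$ form a narrow corridor around a martingale. Then $L$ is close to $V$, yet the drift of $L$ may have large total variation. We need an approximation that is a martingale except at a few times.

A *sketch* is a coin $\kappa$ whose heads, called *ticks*, come with a random payoff. At a final state it always ticks and pays $V$. Let $f(s)$ be the mean payoff given a tick at $s$, with $f=V$ where $\kappa=0$. Let $h(s)$ be the expected payoff of the first tick at or after $s$, so that
$$h=\kappa f+(1-\kappa)H,\qquad H=Ph.$$

The sketch has *scale* $\Lambda$ and *work* $G$ if the following hold.

- **(S1)** $\|H-V\|\le\Lambda$. Given a tick at $s$, the payoff has mean squared distance at most $\Lambda^2$ from $V(s)$.
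- **(S2)** $\langle\kappa\rangle\le5(1+\langle\partial W\rangle/\Lambda)$ for every $W$ with $\|W-V\|\le\Lambda/20$.
- **(S3)** There is an unbiased estimator $\hat H(s)$ with variance at most $\Lambda^2$. From any state, running this estimator or simulating to the first tick takes expected work at most $G$.

Condition (S2) permits many ticks only where every function close to $V$ has large drift. The function $W$ can be selected after the construction, which will be essential.

Ticking only at final states gives a sketch of scale $1$ and work $G_0=O(T)$.

### 3.2 Schedules

Fix a stage $k\ge0$. Put $\Delta=4^{-k}$ and $\eta=\Delta/40$, and assume $\partial V\le\eta$. Widen the obstacles to $L^-=L-\eta$ and $U^+=U+\eta$, and let $\Pi$ clip to $[L^-,U^+]$.

A *schedule* is a pair of coins $(q,z)$. If $z$ shows heads, the game is *cut* and pays $F(s)$. Otherwise the players may stop only if $q$ shows heads. We call a state *open* when its $q$-toss shows heads. The value $v$ of this game equals $V$ at final states, and elsewhere
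$$v=zF+(1-z)(C+qa),\qquad C=Pv,\qquad a=\Pi C-C.\tag{4}$$

We measure a schedule in three ways.

- It has *error* $e$ if $\|v-V\|\le e$ for every $F$ with $\|F-V\|\le\Delta$.
- It has *size* $m\ge1$ if $\langle q\rangle_z\le m$ from every state.
- It has *work* $\Gamma$ if simulating the chain and both coins until a cut or a final state takes expected work at most $\Gamma$, from every state.

By (1) and backward induction, moving each obstacle by at most $\gamma$ moves $v$ by at most $\gamma$. So the schedule $(1,0)$ has error $\eta$, size $T$ and work $O(T)$. Since $V\in[L^-,U^+]$, any schedule of error $2\eta$ satisfies
$$|a|\le3\eta,\qquad |C+\theta a-V|\le3\eta\quad\text{for all }\theta\in[0,1].\tag{5}$$

### 3.3 The Hindsight Flow

Fix a schedule $(q,z)$ and a sketch of scale $\Lambda\ge\Delta$. From a non-final state $s$, perform the following *rollout*.

1. Draw a level $y$ uniformly from $[-3\Lambda,3\Lambda]$.
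2. Simulate the later states and their coins until the first tick, cut or final state.
3. *List* $s$ and all later open states strictly before that ending state.

A state is *high* if $L^--H>y$, *low* if $U^+-H<y$, and *neutral* otherwise. A listed state is a *turning point* if it is not neutral and the next non-neutral listed state, if any, is of the opposite kind.

Let $\mu(s)$ be the probability that $s$ is a turning point. A turning point is one player's last chance to secure level $y$ before the opponent can deny it or the rollout ends. Recognizing that chance requires seeing the future, so this flow obeys no balance constraint. It is nevertheless easy to sample.

**Lemma 1.** *Suppose the schedule has size $m$ and work $\Gamma$, and the sketch has work $G$. For $\xi\in(0,1]$, there is a coin $\hat\mu$ with $\|\hat\mu-\mu\|\le\xi$ and expected work $O(m^3\xi^{-2}(\Gamma+G))$ per toss.*

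Any function that stays inside the corridor limits the number of turning points. The next bound adapts Doob's upcrossing argument [3].

**Lemma 2.** *Let $\|W-H\|\le2\Lambda$ and $0<\beta\le\Lambda$. Put $\varphi=(L^-+\beta-W)_++(W+\beta-U^+)_+$. Then*
$$\langle q\mu\rangle\le\frac4\beta\Big(\Lambda(1+\langle\kappa+z\rangle)+\langle\partial W+q\varphi\rangle\Big).$$

## 4 THE REDUCTION

Our reduction shortens the game to constant size. Its cost on the finest sketch is only a constant factor, and the factor depending on $T$ multiplies only the coarsest one.

**Theorem 1.** *Suppose we have sketches of scale $4^{-j}$ and work $G_j$ for $j=0,\dots,k$, with $G_0=O(T)$. There are absolute constants $b,B>0$ and a schedule $(q,z)$ such that:*

1. *its error is $2\eta$ and its size is $O(1)$;*
2. *$z\ge b\kappa_k$ at non-final states, where $\kappa_k$ is the coin of sketch $k$;*
3. *$\langle z\rangle\le1+\langle\partial W\rangle/\Delta$ whenever $\|W-V\|\le\eta/2$;*
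4. *its work is at most $(2T)^BB^k+\sum_{r=0}^{k-1}B^{r+1}G_{k-r}$.*

The missing proofs of this section are in Appendix B.

### 4.1 One Round

A round takes a schedule $(q,z)$ of size $m$ and work $\Gamma$, and a sketch of scale $\Lambda=R\Delta$ and work $G$. For a small absolute constant $c_0\le1$, set
$$\gamma=\frac{\eta}{4R},\qquad \lambda=c_0\Big(\frac\gamma\Lambda\Big)^3,\qquad M=\Big\lceil4000\Big(\frac\Lambda\gamma\Big)^3\Big\rceil,\qquad \xi=\frac1{2mM}.$$

First we add cuts. With $\hat\mu$ from Lemma 1, let
$$w=\tfrac\lambda2(\kappa+q\hat\mu),\qquad z'=z+(1-z)w.$$
Then we close most states. Let $\mu'$ be the hindsight flow of $(q,z')$, and let $\hat\mu'$ be its approximation from Lemma 1. Set
$$p=1-(1-\hat\mu')^M,\qquad q'=qp.$$
Each new coin is a mixture, conjunction or disjunction of available coins. The round outputs $(q',z')$.

The central point is that closing states is safe. The fixed comparator $V$ cannot show this, because it violates no obstacle whatever flow we use. Similarly to [17], we take as comparator the value function induced by the flow itself.

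**Proposition 1.** *If $(q,z')$ has error $e$ and $e+\gamma\le2\eta$, then $(q',z')$ has error $e+\gamma$.*

*Proof.* Fix $F$, and let $v,C,a$ solve (4) for $(q',z')$. At an uncut state where $q$ shows heads, the conditional value is $C+pa$. It lies at distance $\nu=(1-p)|a|$ from the corridor. Hence $v$ is the value for $(q,z')$ with an obstacle moved outward by $\nu$ at each state. It suffices to prove $\nu\le\gamma$.

We use backward induction on time. Suppose $\nu\le\gamma$ at all times later than that of $s$. Then $|v-V|\le2\eta$ at those times, so (5) holds at $s$ and afterwards. Assume for contradiction that $\nu(s)>\gamma$. By symmetry, we may take $a(s)>0$.

Run the rollout defining $\mu'(s)$, with $s_0=s$. Put $Z_0=(C+pa-H)(s)$ and $Z_t=Y_t-Y_t'$ for $t\ge1$, where:

- $Y_t$ is $F(s_t)$ at a cut, $(C+pa)(s_t)$ at an uncut open state, and $C(s_t)$ otherwise;
- $Y_t'$ is $f(s_t)$ at a tick, and $H(s_t)$ otherwise.

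At a final state both equal $V$. Then $|Z_t|\le2\Lambda$, and the conditional mean of $Z_{t+1}$ is $(C-H)(s_t)$.

Let $\sigma\ge1$ be the first time that the rollout ends or lists a state with $a<0$. Before $\sigma$, the expected decrease of $Z$ is $pa\ge0$ at listed states and zero elsewhere. So $Z_{t\wedge\sigma}$ is a supermartingale. Writing $\sum'$ for a sum over listed times before $\sigma$, we get $\mathbb E\sum'pa\le4\Lambda$.

*The residual is small.* We have $M\hat\mu'(1-p)\le p$, so $\mu'\nu\le pa/M+\xi\Lambda$ at these times. The expected number of listed states is at most $2m$. Therefore
$$\mathbb E{\sum}'\mu'\nu\le5\Lambda/M.\tag{6}$$

*The residual is large.* Apply the maximal inequality to the nonnegative supermartingale $Z_{t\wedge\sigma}+2\Lambda$. With probability at least $\gamma/(13\Lambda)$,
$$\max_{t\le\sigma}Z_t\le Z_0+\gamma/3.$$
Independently, $y\in(Z_0+2\gamma/3,\,Z_0+\gamma)$ with probability $\gamma/(18\Lambda)$. Suppose both events occur.

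The state $s$ is high, since $(L^--H)(s)=Z_0+\nu(s)>y$. Let $\rho$ be the last high listed time before $\sigma$. At time $\sigma$, either the rollout ends, or it lists a state with $U^+-H\le Z_\sigma<y$, which is low. In both cases $s_\rho$ is a turning point.

Moreover, $(L^--H)(s_\rho)>y>Z_\rho+\gamma/3$. This says that $C+pa$ lies more than $\gamma/3$ below the corridor, so $\nu(s_\rho)>\gamma/3$.

Neither $\sigma$ nor $\nu$ depends on $y$. Given the path and coins so far, a listed state $s_t$ is a turning point with probability $\mu'(s_t)$. Thus
$$\mathbb E{\sum}'\mu'\nu=\mathbb E{\sum}'\mathbf 1\{\text{turning point}\}\,\nu\ge\frac{\gamma^3}{702\Lambda^2}.$$
This contradicts (6) by the choice of $M$. ∎

The added cuts are also harmless. Roughly, they become likely only after the obstacles have absorbed any error in $F$.

**Proposition 2.** *If $(q,z)$ has error $e\le2\eta$, then $(q,z')$ has error $e+2\gamma$.*

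Finally, the size after a round does not depend on the size before it.

**Proposition 3.** *The schedule $(q',z')$ has size $5M/\lambda=O(R^{12})$ and work $(2mR)^{O(1)}(\Gamma+G)$. Let $\|W-V\|\le\eta/2$ and $\Theta=1+\langle\partial W\rangle/\Delta$. If $\langle z\rangle\le\Theta$, then $\langle z'\rangle\le\langle z\rangle+\Theta/(2R)$.*

### 4.2 Proof of Theorem 1

Start from $(1,0)$ and run a round with sketch $0$. Then run a round with sketch $k-r$ for each $r\in\{0,1,3,7,\dots\}$ with $r<k$, in decreasing order of $r$.

The ratios $R$ are distinct powers of $4$, so $\sum1/R\le4/3$. By Propositions 1 and 2, the error never exceeds $\eta+\sum3\eta/(4R)\le2\eta$. Proposition 3 gives claim 3 in the same way. The last round uses sketch $k$ and has $R=1$. This gives the size bound and, since $z'\ge\lambda\kappa/2$, claim 2.

The first round produces work $(2T\cdot4^k)^{O(1)}$. A later round with $R=4^r$ follows a round with ratio at most $4R^2$. Its input therefore has size $(2R)^{O(1)}$, and its work multiplier is $2^{O(r+1)}$.

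The numbers $r+1$ halve from one round to the next. Hence the product of this multiplier and all later ones is still $2^{O(r+1)}$. Unrolling the work bounds proves claim 4. ∎

## 5 SAMPLE COMPLEXITY OF STOPPING GAMES

A game of constant size can be solved by nested simulation of constant depth. Its solution provides a finer sketch, as we prove in Appendix C.

**Proposition 4.** *From sketch $k$ and the schedule of Theorem 1, with work $\Gamma$, one can construct a sketch of scale $4^{-(k+1)}$ and work $O(\Gamma+G_k)$.*

> **Algorithm 1: Value of a stopping game**
>
> **Input:** state $s$, accuracy $\epsilon$, failure probability $\delta$.
>
> 1. Set $K=\lceil\log_4(5/\epsilon)\rceil$. Subdivide time so that $\partial V\le4^{-K}/10$.
> 2. Let sketch $0$ tick only at final states.
> 3. For $k=0,\dots,K-1$, define a schedule by Theorem 1 and sketch $k+1$ by Proposition 4.
> 4. Return the median of $O(\log(1/\delta))$ runs of the estimator $\hat H(s)$ of sketch $K$. Abort a run, with output $0$, if it exceeds $16$ times the bound on its expected work.

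Steps 2 and 3 only define recursive procedures. All samples are drawn in Step 4.

**Theorem 2.** *There is an absolute constant $c$ such that, for every stopping game and all $\epsilon,\delta\in(0,1/2)$, Algorithm 1 uses work at most $(T/\epsilon)^c\log(1/\delta)$. With probability at least $1-\delta$, its output is within $\epsilon$ of $V(s)$.*

### 5.1 Proof of Theorem 2

After Step 1 the horizon is $T'=O(T/\epsilon)$, and $\partial V\le\eta$ at every stage. Theorem 1 and Proposition 4 give, for absolute constants $B,B_1\ge1$,
$$G_{k+1}\le B_1\Big((2T')^BB^k+\sum_{r=0}^{k}B^{r+1}G_{k-r}\Big).$$
Enlarge $B$ so that $G_0\le(2T')^B$. Induction then yields $G_k\le(2T')^BD^k$ with $D=B_1(1+2B)$. Since $K=O(\log(1/\epsilon))$, we have $G_K=(T/\epsilon)^{O(1)}$.

By (S1), (S3) and Chebyshev's inequality, a run errs by more than $5\cdot4^{-K}\le\epsilon$ with probability at most $1/16$. By Markov's inequality, it is aborted with probability at most $1/16$. Hoeffding's inequality for the median completes the proof. ∎

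### 5.2 Extension to Strategies and Control

Theorem 2 also yields near-optimal decisions. The following three corollaries are proved in Appendix D.

**Corollary 1.** *Each player has a strategy that guarantees $V(s_0)$ up to $\epsilon$ against every opponent, using work $(T/\epsilon)^{O(1)}$ per decision.*

Next consider a controller that observes the chain and chooses a position $x_t\in\{0,\dots,n\}$ at each time $t<T$. It pays
$$g(s_t,x_t)+c^+(s_t)(x_t-x_{t-1})_++c^-(s_t)(x_{t-1}-x_t)_+.$$
The costs are revealed with the state. We assume that $c^\pm\in[0,1]$ and that $g(s,\cdot)$ is convex with increments in $[-1,1]$. For $n=1$, convexity is vacuous and this is two-mode optimal switching.

**Corollary 2.** *There is a policy whose expected total cost is within $\epsilon$ of optimal, using work $(nT/\epsilon)^{O(1)}$ per decision.*

The players may also alter the dynamics, provided they do so a bounded number of times.

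**Corollary 3.** *Consider a turn-based zero-sum game with a generative model, horizon $T$, at most $A$ actions per state, and a final payoff in $[0,1]$. Suppose each state has a default action, and the rules allow at most $d$ other actions in a play. Then the value can be estimated as in Theorem 2 with work $(AT/\epsilon)^{c_d}\log(1/\delta)$, where $c_d$ depends only on $d$.*

## 6 CONCLUSION

Stopping games can be solved from a generative model in time polynomial in the horizon and the inverse accuracy, with no dependence on the state space. The proof samples stopping opportunities from a flow that sees the future, and certifies that flow with the value function it induces. The optimal exponents remain open, as does switching among three or more unordered modes.

# Appendix

## A Missing Proofs of Section 3

### A.1 Proof of Lemma 1

At each listed state, replace $H$ by an average of $\lceil(m/\xi)^2\rceil$ independent copies of $\hat H$. The mean absolute error is at most $\Lambda\xi/m$.

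A state is misclassified only if $y$ falls between one of its two thresholds and the estimate of that threshold. Since $y$ is independent and uniform, this has probability at most $\xi/(3m)$. The expected number of listed states is at most $m+1\le2m$. A union bound gives the error, and the same count gives the work. ∎

### A.2 Proof of Lemma 2

Draw $y$, extend the path to a final state, and toss fresh coins $q,z,\kappa$ at every state. Each open state starts a rollout along this same path. By the Markov property, $\langle q\mu\rangle$ is the expected number of open times $t<\tau$ that are turning points.

Let $t_1<\dots<t_n$ be the open, non-neutral times before $\tau$. Let $N$ count the consecutive pairs of opposite kinds. If $t_i$ is a turning point, then either $i=n$, or $t_{i+1}$ has the opposite kind, or $(t_i,t_{i+1}]$ contains a tick or cut. Hence
$$\langle q\mu\rangle\le1+\mathbb EN+\langle\kappa+z\rangle.\tag{7}$$

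Put $X=W-H$. At a high state $X>y+\beta-\varphi$, and at a low state $X<y-\beta+\varphi$. Let $\omega_t$ be $+1$ or $-1$ according to whether the last $t_i\le t$ is high or low, and $0$ if there is none.

Split $\sum_{t<\tau}\omega_t(X(s_t)-X(s_{t+1}))$ into runs of constant sign. Each of the $N$ completed runs contributes at least $2\beta$, minus the values of $\varphi$ at its two ends. The last run contributes at least $-4\Lambda$. Since $\omega_t$ is determined before $s_{t+1}$ is drawn,
$$2\beta\,\mathbb EN\le4\Lambda+2\langle q\varphi\rangle+\langle\partial W\rangle+\langle\partial H\rangle.$$

Finally, $\partial H=|P(H-h)|\le2\Lambda P\kappa$. So (2) gives $\langle\partial H\rangle\le2\Lambda(1+\langle\kappa\rangle)$. Substituting into (7) and using $\beta\le\Lambda$ proves the lemma. ∎

## B Missing Proofs of Section 4

### B.1 Proof of Proposition 2

Fix $F$. Let $(v,C,a)$ and $(v',C',a')$ solve (4) for $(q,z)$ and $(q,z')$. Then
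$$v'-v=(1-z)\big[w(F-C-qa)+(1-w)(C'+qa'-C-qa)\big].$$
Let $J$ be the interval with endpoints $C$ and $C'$, and let $\ell$ be the length of its part outside $[L^-,U^+]$. We have $|C'+qa'-C-qa|=|J|-q\ell$.

Put $E=|v'-v|$, so that $|J|\le PE$. By (5) and backward induction, $E\le\Delta+3\eta\le2\Delta$. The identity above also gives
$$E\le2\Delta w+(1-z')(|J|-q\ell).\tag{8}$$

Start from any $s$. Stop on reaching a state with $|J|\le\gamma$, or just after the first head of $z'$, whichever comes first. We use this flow for the rest of the proof. It has $\langle z'\rangle\le1$, and hence $\langle z\rangle,\langle w\rangle\le1$. Unrolling (8), and using $w\le\lambda$ at the last state, yields
$$E(s)+\langle(1-z')q\ell\rangle\le2\Delta(\langle w\rangle+\lambda)+\gamma.\tag{9}$$
Since $\ell\le2\Delta$, it follows that $\langle q\ell\rangle\le7\Delta$.

*The drifts are small.* Before stopping, $|J|>\gamma$. If $J$ meets the corridor, then $|a|,|a'|\le\ell$. Otherwise $\ell=|J|>\gamma$, while $|a|,|a'|\le2\Delta$. In both cases,
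$$|a|,|a'|\le2\Delta\ell/\gamma.$$
By (4), $\partial v\le3\Delta z'+q|a|$, and likewise for $v'$. Therefore $\langle\partial v\rangle$ and $\langle\partial v'\rangle$ are $O(\Delta^2/\gamma)$.

*Ticks are few.* We have $\|v-V\|\le2\eta\le\Lambda/20$. So (S2), applied with $v$, gives $\langle\kappa\rangle=O(\Delta/\gamma)$.

*Turning points are few.* Apply Lemma 2 with $W=(C+C')/2$ and $\beta=\gamma/2$. Its hypothesis holds because $\|W-V\|\le\Delta$. We have $\partial W\le P(\partial v+\partial v')/2$, so (2) gives $\langle\partial W\rangle=O(\Delta^2/\gamma)$.

Before stopping, $W\pm\beta\in J$, so $\varphi\le|a|+|a'|$ and $\langle q\varphi\rangle=O(\Delta^2/\gamma)$. Thus $\langle q\mu\rangle=O(\Lambda^2/\gamma^2)$.

By (3), $\xi\langle q\rangle\le2m\xi\le1$. Together these bounds give $\langle w\rangle=O(\lambda\Lambda^2/\gamma^2)$. Returning to (9),
$$E(s)\le\gamma+O(\lambda\Lambda^3/\gamma^2)\le2\gamma$$
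when $c_0$ is small enough. ∎

### B.2 Proof of Proposition 3

*Size.* Couple the rollouts for $z$ and $z'$ along one path, as in Appendix A.2. Suppose an open time is a turning point for $z'$ but not for $z$. Then a head of $w$ occurs after it and no later than the next open non-neutral time. These intervals are disjoint, and at most one reaches $\tau$. Hence
$$\langle q\mu'\rangle\le\langle q\mu\rangle+1+\langle w\rangle.$$

Now use the flow $\langle\cdot\rangle_{z'}$. It has $\langle q\rangle\le m$ and $\langle w\rangle\le1$, so $\langle\kappa+q\hat\mu\rangle\le2/\lambda$. Since $p\le M\hat\mu'$,
$$\langle q'\rangle\le M(2/\lambda+2+2\xi m)\le5M/\lambda.$$
This is $O(R^{12})$ because $\Lambda/\gamma=160R^2$.

*Work.* Along the same flow, the old coins cost $O(\Gamma)$. By (3), the coin $\kappa$ costs at most $G(1+2/\lambda)$. The coin $\hat\mu$ is tossed at most $m$ times in expectation. Lemma 1 therefore bounds the work of $(q,z')$ by $(2mR)^{O(1)}(\Gamma+G)$.

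The coin $q'$ adds at most $mM$ tosses of $\hat\mu'$ in expectation. A second use of Lemma 1 gives the stated bound.

*Cuts.* Condition (S2) gives $\langle\kappa\rangle\le5\Theta$. Lemma 2 with $\beta=\eta/2$ has $\varphi=0$, so $\langle q\mu\rangle=O(R\Theta)$. By (3), $\xi\langle q\rangle\le\Theta$. Thus $\langle w\rangle=O(\lambda R\Theta)$. This is at most $\Theta/(2R)$ for small $c_0$, since $\lambda\le c_0R^{-6}$. ∎

## C Missing Proofs of Section 5

Throughout, $(q,z)$ is the schedule of Theorem 1, with size $m=O(1)$ and work $\Gamma$. The symbols $\kappa$ and $H$ refer to sketch $k$.

### C.1 Solving the Short Game

**Lemma 3.** *Suppose $\|F-V\|\le\Delta$, and $F$ has an unbiased estimator with variance at most $\Delta^2$ and expected work $O(\Gamma+G_k)$. For any constant $\alpha>0$, the function $C$ in (4) has an estimator with root mean squared error at most $\alpha\Delta$ and expected work $O_\alpha(\Gamma+G_k)$.*

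*Proof.* Call a later state an *event* if it is open, cut, ticked or final. Put $X=C-H$, so that $\|X\|\le2\Delta$. Unrolling the definitions gives
$$X(s)=\mathbb E[Y-Y'],\tag{10}$$
where both terms are evaluated at the first event after $s$:

- $Y$ is $F$ at a cut, $\Pi(H+X)$ at an uncut open state, and $H+X$ otherwise;
- $Y'$ is the tick's payoff if there is a tick, and $H$ otherwise.

At a final state, $Y=Y'=V$.

Let $X_N$ be the $N$th iterate of (10), starting from zero. The expected number of events before a cut or final state is $O(1)$, because $\langle q+\kappa\rangle_z\le m+1/b$. Since $\Pi$ is nonexpansive, Markov's inequality gives $\|X_N-X\|=O(\Delta/N)$.

Estimate $X_N$ by averaging $n$ independent simulations to the first event. In each, estimate $X_{N-1}$ recursively, and replace $H$ and $F$ by averages of $n$ estimates. By (S1), the ideal summand has second moment $O(\Delta^2)$. By Minkowski's inequality, each level of recursion adds $O(\Delta/\sqrt n)$ to the root mean squared error.

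Adding an averaged estimate of $H(s)$, we estimate $C(s)$ with error $O(\Delta/N+N\Delta/\sqrt n)$. Choose $N$ and then $n$ as large constants depending on $\alpha$. The recursion tree then has constant size. ∎

### C.2 Proof of Proposition 4

Choose a constant $\alpha$ with $2\alpha\Delta m\le\eta$. Apply Lemma 3 with cut payoff $H$, and call the resulting estimator $\hat F$. By (5), its mean $F$ satisfies $\|F-V\|\le4\eta$.

Let $v,C,a$ solve (4) for this more accurate $F$. Apply Lemma 3 again to obtain an estimator $\hat C$.

The new sketch acts as follows at a non-final state.

1. Toss $z$. On heads, tick with a fresh copy of $\hat F$ as the payoff.
2. Otherwise toss $q$. On tails, do not tick.
3. On heads, draw $\hat C$ and set $\hat a=\operatorname{clip}(\Pi\hat C-\hat C;-3\eta,3\eta)$. Tick with probability $|\hat a|/(3\eta)$. The payoff is $3\eta\operatorname{sign}(\hat a)$ plus a fresh copy of $\hat C$.

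Denote its functions by $\kappa',h',H'$. The required scale is $\Delta/4=10\eta$. By (5), $\mathbb E|\hat a-a|\le\alpha\Delta$.

**(S1).** Each payoff is within $6\eta+\alpha\Delta\le7\eta$ of $V$ in root mean square. With $\theta=\mathbb E|\hat a|/(3\eta)$,
$$h'=zF+(1-z)\big[(1-q\theta)H'+q(\theta\,\mathbb E\hat C+\mathbb E\hat a)\big].$$
Subtracting (4) gives
$$|h'-v|\le(1-z)\big(P|h'-v|+2\alpha\Delta q\big).$$
So $\|h'-v\|\le2\alpha\Delta m\le\eta$, and (5) gives $\|H'-V\|\le4\eta$.

**(S2).** Let $\|W-V\|\le\eta/2$, and put $E=|v-W|\le3\eta$. Since $W\in[L^-,U^+]$, we have $|C+qa-W|=|C-W|-q|a|$. Also $|v-C-qa|\le7\eta z$ and $|C-W|\le PE+\partial W$. Therefore
$$q|a|\le PE-E+\partial W+7\eta z.$$
By (2), $\langle q|a|\rangle\le3\eta+\langle\partial W\rangle+7\eta\langle z\rangle$.

Next, $\kappa'\le z+q(|a|+\alpha\Delta)/(3\eta)$. Using (3) and then claim 3 of Theorem 1,
$$\langle\kappa'\rangle\le\frac76+\frac72\langle z\rangle+\frac{\langle\partial W\rangle}{3\eta}\le5\Big(1+\frac{\langle\partial W\rangle}{10\eta}\Big).$$
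In particular, the constant in (S2) does not grow from stage to stage.

**(S3).** The first new tick occurs no later than the first cut. So simulating to it takes expected work $O(\Gamma+G_k)$.

To estimate $H'(s)$ at a non-final state, simulate to the first new tick after $s$. Let $\sigma$ be its time and $Y$ its payoff. Independently run the old sketch at $s_1,\dots,s_\sigma$. Let $I$ be the set of its tick times, with payoffs $Y_t$. The process
$$H(s_t)+\sum_{u\in I,\,u\le t}\big(Y_u-H(s_u)\big)$$
is a martingale up to time $\sigma$. Optional stopping gives
$$H'(s)=\mathbb E\Big[H(s)+Y-H(s_\sigma)-\sum_{t\in I}\big(Y_t-H(s_t)\big)\Big].$$
Replacing every $H$ by an independent copy of $\hat H$ gives an unbiased estimator.

Because $\kappa'\ge z\ge b\kappa$, we have $\mathbb E|I|\le1+1/b$ from every state. The Markov property then gives $\mathbb E|I|^2=O(1)$. Given the path and the tick times, $Y-\hat H(s_\sigma)$ and each $Y_t-\hat H(s_t)$ have second moment $O(\Delta^2)$.

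The estimator therefore has variance $O(\Delta^2)$ and expected work $O(\Gamma+G_k)$. Averaging a constant number of copies lowers the variance to $(\Delta/4)^2$. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 1

We treat the maximizer; the minimizer is symmetric. At each non-final state, compute an estimate $\hat V$ with accuracy $\epsilon/3$ and failure probability $\epsilon/(3T)$. Stop at the first time $\tau$ with $\hat V\le L+\epsilon/3$, or at $T$.

Let $\tau^*$ be the first time with $V=L$. Before $\tau^*$ we have $V\le PV$. So for any opposing stopping time $\sigma$,
$$\mathbb E\,V(s_{\tau\wedge\sigma\wedge\tau^*})\ge V(s_0).$$
With probability at least $1-\epsilon/3$, all estimates are accurate. In that case $\tau\le\tau^*$, and the payoff is at least $V(s_{\tau\wedge\sigma})-2\epsilon/3$. The expected payoff is therefore at least $V(s_0)-\epsilon$. ∎

### D.2 Proof of Corollary 2

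We use a discrete form of the correspondence in [5]. Let $J(s,x)$ be the optimal remaining cost when the previous position is $x$. It vanishes at final states. Put $Q=g+PJ$, and write $g_i,J_i,Q_i$ for increments from position $i-1$ to $i$.

If $Q(s,\cdot)$ is convex, minimizing over the next position clips its increments. By backward induction, $J(s,\cdot)$ is convex and
$$J_i=\operatorname{clip}(g_i+PJ_i;\,-c^+,c^-).$$

Add $S_t=\sum_{u<t}g_i(s_u)$ to the state. Then $S_t+J_i$ is the value of a stopping game with obstacles $S_t-c^+$ and $S_t+c^-$, and final payoff $S_T$. All of these lie in $[-T,T]$. Removing the obstacles at the current state changes the value to $S_t+Q_i$.

After rescaling, Theorem 2 estimates every $Q_i$ to within $\epsilon/(2nT)$ with polynomial work. Acting greedily on accurate estimates incurs a Bellman gap of at most $\epsilon/(2T)$. Any action has gap $O(nT)$, so a polynomially small failure probability makes the expected gap at most $\epsilon/T$. The excess cost is the expected sum of the $T$ gaps. ∎

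### D.3 Proof of Corollary 3

We use induction on $d$. For $d=0$, ordinary Monte Carlo suffices.

For $d\ge1$, follow the default actions. This defines a stopping game. The mover's obstacle is the best expected value of a non-default action, and the other obstacle is trivial ($L=0$ or $U=1$). By induction and averaging, the mover's obstacle can be estimated to within $\epsilon/4$, except with probability $\epsilon/(4T)$, using polynomial work.

Attach one such estimate, clipped to $[0,1]$, to each state when it is generated. Prepend a dummy initial state with trivial obstacles. This gives a stopping game whose obstacles are observed exactly.

By (1) and Jensen's inequality, the expected excess of the value error over $\epsilon/4$ grows by at most $\epsilon/(4T)$ per step. The two initial values thus differ by at most $\epsilon/2$. Apply Theorem 2 with accuracy $\epsilon/2$ and constant failure probability, and take the median of $O(\log(1/\delta))$ runs. ∎
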